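\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{On Conic Upper Bounds for the Shannon Capacity\\ Without the Product Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'asz number bounds the Shannon capacity of a graph by a semidefinite program, and one may hope to sharpen it by using a larger cone. Bi and Tang proved that this is impossible for cones with a product property, a condition that is sufficient but not necessary for bounding the capacity. In this paper, we remove that condition. Among the convex cones that contain the semidefinite cones and are closed under padding with zeros, only the semidefinite cones give an upper bound for the capacity. In fact, a single new homogeneous linear inequality on a fixed set of vertices already makes Lov\'asz's program invalid. If the cones also allow indices to be permuted and repeated, the failure is polynomial, with an exponent independent of the cones: on one explicit sequence of graphs with $n$ vertices and capacity $\sqrt{n/2}$, every proper enlargement has value $O(n^{0.459})$.
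\end{abstract}

\section{Introduction}

The \emph{Shannon capacity} measures how much information a noisy channel can carry when no error is tolerated \cite{Shannon1956}. The channel is described by a graph $G$ whose edges join the symbols that can be confused. Call two vertices \emph{separated} if they are distinct and nonadjacent, and let $\alpha(G)$ be the largest number of pairwise separated vertices. In the \emph{strong product} $G \boxtimes H$,
\begin{itemize}
\item the vertices are the pairs in $V(G) \times V(H)$, and
\item two pairs are separated exactly when they are separated in at least one coordinate.
\end{itemize}
Writing $G^k$ for the $k$th strong power, the capacity is
\[
\Theta(G)=\sup_k \alpha(G^k)^{1/k}.
\]

The standard upper bound is the Lov\'asz number $\vartheta(G)$ \cite{Lovasz1979}, the value of a semidefinite program (SDP). It gives $\Theta(C_5)=\vartheta(C_5)=\sqrt5$ for the pentagon, but Haemers \cite{Haemers1979} showed that it is not always tight. If the semidefinite cone in this program is replaced by the larger copositive cone, the value drops to $\alpha(G)$ \cite{KP2002,BT2019}. It is therefore natural to ask whether some intermediate cone gives a value between $\Theta(G)$ and $\vartheta(G)$.

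Two kinds of negative answer are known. The first assumes good behavior under products. Bi and Tang \cite{BT2019} showed that, under a mild normalization, cones of copositive matrices with their \emph{product property} contain only positive semidefinite matrices. Ac\'in, Duan, Roberson, Sainz and Winter \cite{ADRSW2017} showed that $\vartheta$ is the only submultiplicative graph parameter between $\alpha$ and $\vartheta$. However, as Bi and Tang point out, an upper bound for the capacity needs neither property. The second kind of answer concerns one particular cone. Settling a question of \cite{BT2019}, Sason \cite{Sason2025} found a graph on $32$ vertices whose capacity exceeds the Schrijver function $\vartheta'$ \cite{Schrijver1979}. This excludes Schrijver's cone and all larger ones, but not the cones that are smaller than it or incomparable with it.

We give a negative answer for general cones that assumes nothing about products. Section~\ref{sec:conic} sets up the conic programs. In Section~\ref{sec:rigid}, we show that a dense set of positive semidefinite matrices can be forced to appear, up to scale, in every optimal solution of the Lov\'asz SDP of a graph with $\Theta=\vartheta$. From this, Section~\ref{sec:optimal} obtains the main result (Theorem~\ref{thm:main}): adjoining even one matrix that is not positive semidefinite, padded with zeros, to the semidefinite cones pushes the bound below the capacity of some graph. The theorem of Bi and Tang is a consequence. Finally, Section~\ref{sec:gap} treats convex cones that also allow indices to be permuted and repeated. For these, every proper enlargement falls below the capacity by a factor $\Omega(n^{0.041})$, on one and the same sequence of $n$-vertex graphs (Theorem~\ref{thm:gap}).

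\section{Conic Bounds and Closure Properties of the Cones}\label{sec:conic}

We work in the framework of \cite{BT2019} and use the following notation:
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, $\one$ is the all-ones vector, $\one_S$ is the indicator vector of $S$, and $J=\one\one^T$.
\item $\mathcal S_n$ is the space of real symmetric $n\times n$ matrices, with $\langle A,X\rangle=\tr(AX)$.
\item $\mathcal P_n$ and $\mathcal N_n$ consist of the positive semidefinite and the entrywise nonnegative matrices in $\mathcal S_n$, respectively. We write $A\succeq B$ if $A-B\in\mathcal P_n$.
\item $\mathcal C_n$ consists of the copositive matrices, those $Q\in\mathcal S_n$ with $x^TQx\geq0$ for all $x\geq0$.
\item $\bar G$ is the complement of $G$, and $\Lambda=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.
\end{itemize}
A \emph{cone} is a nonempty set closed under multiplication by positive scalars. It need not be closed or convex.

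Let $G$ be a graph on $[n]$. We say that $Y\in\mathcal S_n$ \emph{fits $G$ with value $\lambda$} if all its diagonal entries equal $\lambda$ and $Y_{ij}=0$ whenever $i,j$ are separated. A sequence of cones $\mathcal A_n\subseteq\mathcal S_n$ defines the function
\begin{equation}\label{eq:conic}
f(G)=\inf\{\lambda : Y \text{ fits } G \text{ with value } \lambda,\ Y-J\in\mathcal A_n\}.
\end{equation}
For general cones, $f(G)$ may depend on the numbering of the vertices, and ``every graph'' will include every numbering. The cones $\mathcal P_n$ give $\vartheta$, and the cones $\mathcal P_n+\mathcal N_n$ give $\vartheta'$. Enlarging the cones can only decrease $f$. If $\mathcal A_n\subseteq\mathcal C_n$, evaluating $Y-J$ at the indicator vector of a maximum independent set gives $f(G)\geq\alpha(G)$.

The cones have the \emph{product property} if
\[
Q\odot R:=Q\otimes R+Q\otimes J+J\otimes R\in\mathcal A_{nm}
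\qquad\text{for all } Q\in\mathcal A_n,\ R\in\mathcal A_m.
\]
Since $(Y-J)\odot(Y'-J)=Y\otimes Y'-J$, Kronecker products of feasible solutions of \eqref{eq:conic} are then feasible for the strong product. Together with $f\geq\alpha$, this yields $f\geq\Theta$. The result that we will strengthen is the following.

\begin{theorem}[Bi and Tang \cite{BT2019}]\label{thm:BT}
If the cones $\mathcal A_n\subseteq\mathcal C_n$ have the product property and $\Lambda\in\mathcal A_2$, then $\mathcal A_n\subseteq\mathcal P_n$ for all $n$.
\end{theorem}

Once the product property is dropped, something else has to relate the cones of different sizes. We use two conditions of this kind.

\begin{definition}
The cones are \emph{closed under padding} if $Q\oplus0\in\mathcal A_n$ whenever $Q\in\mathcal A_k$ and $n\geq k$. For a map $\pi\colon[n]\to\{0,1,\dots,k\}$, define the \emph{pullback} $Q^\pi\in\mathcal S_n$ by $Q^\pi_{ij}=Q_{\pi(i)\pi(j)}$, where an entry with an index $0$ is read as zero. The cones are \emph{closed under pullbacks} if $Q^\pi\in\mathcal A_n$ for every $Q\in\mathcal A_k$ and every such $\pi$.
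\end{definition}

Padding only says that an inequality available on $k$ vertices stays available when more vertices are present. It is all that the main theorem needs. Closure under pullbacks is used only in Section~\ref{sec:gap}. It holds for $\mathcal P_n$, $\mathcal P_n+\mathcal N_n$ and $\mathcal C_n$, and it is the dual form of the closure under principal submatrices, permutations and contractions considered by Roberson \cite{Roberson2016}. We do not impose his further condition of closure under Kronecker products.

We will also need the dual of the Lov\'asz SDP. Its feasible set is the compact set
\[
\mathcal X(G)=\{X\in\mathcal P_n : \tr X=1,\ X_{ij}=0 \text{ for all } ij\in E(G)\}.
\]
For any $C\in\mathcal S_n$, SDP duality gives
\begin{equation}\label{eq:dual}
\max_{X\in\mathcal X(G)}\langle C,X\rangle
=\min\{\lambda : Y \text{ fits } G \text{ with value } \lambda,\ Y\succeq C\},
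\end{equation}
because both problems are strictly feasible. For $C=J$ the value is $\vartheta(G)$, and we call the maximizers $X$ the \emph{optimal solutions} for $G$.

An \emph{orthogonal labeling} of $G$ assigns vectors $x_i$ to the vertices so that adjacent vertices receive orthogonal vectors. Passing to Gram matrices shows that $\vartheta(G)$ is the least constant for which
\begin{equation}\label{eq:labeling}
\Bigl\|\sum_i x_i\Bigr\|^2\leq\vartheta(G)\sum_i\|x_i\|^2
\end{equation}
holds for all orthogonal labelings. In particular, by the Cauchy--Schwarz inequality, if $V(G)$ is partitioned into $l$ sets that each induce a graph with Lov\'asz number at most $\theta$, then $\vartheta(G)\leq l\theta$.

\section{Rigid Optimal Solutions for the Lov\'asz Number}\label{sec:rigid}

Enlarging the cone in \eqref{eq:conic} amounts to adding constraints to $\mathcal X(G)$. On a graph with $\Theta(G)=\vartheta(G)$, a valid bound must not cut off all the optimal solutions. We therefore ask which matrices are unavoidable in the optimal solutions for such graphs.

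\begin{definition}
A matrix $M\in\mathcal P_k$ is \emph{forced} if, for every sufficiently large $n$, there is a graph $G$ on $[n]$ such that
\[
\sqrt{\alpha(G^2)}=\Theta(G)=\vartheta(G)
\]
and the leading $k\times k$ block of every optimal solution for $G$ is a positive multiple of $M$.
\end{definition}

We will prove that forced matrices are dense. The first task is to build configurations of vectors that are determined by their orthogonality relations. The idea of using overlapping orthogonal bases for this goes back to Gleason's theorem and its finite versions \cite{Gleason1957,HP2004}, and rigidity for particular graphs underlies the self-testing results of \cite{BRVWCK2019,XSBC2024}. The construction below does not rely on those results.

Fix $d\geq5$ and let $e_1,\dots,e_d$ be the standard basis of $\RR^d$. Let $\Sigma$ be the set of reflections $I-2zz^T/\|z\|^2$ with
\[
z=e_a-e_b\qquad\text{or}\qquad z=e_a+e_b-e_c-e_l,
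\]
where the indices are distinct, and let $\Gamma$ be the group generated by $\Sigma$. Every element of $\Gamma$ fixes $\one$.

\begin{lemma}\label{lem:dense}
The group $\Gamma$ is dense in the group of orthogonal matrices that fix $\one$.
\end{lemma}
\begin{proof}
The angle $\varphi$ between $e_1+e_2-e_3-e_4$ and $e_1-e_5$ satisfies $\cos^2\varphi=1/8$. The product of the two corresponding reflections is a rotation through $2\varphi$. It has infinite order, because $2\cos2\varphi=-3/2$ is not an algebraic integer.

The closure of $\Gamma$ is thus an infinite compact Lie group, so its Lie algebra is a nonzero subspace of $\mathfrak{so}(\one^\perp)\cong\bigwedge^2\one^\perp$. This subspace is invariant under the symmetric group, since $\Gamma$ contains all permutation matrices. The exterior square of the standard representation $\one^\perp$ of the symmetric group is irreducible \cite[Proposition~3.12]{FH1991}. Hence the Lie algebra is all of $\mathfrak{so}(\one^\perp)$, and the closure contains $SO(\one^\perp)$. It also contains a reflection, so it equals $O(\one^\perp)$.
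\end{proof}

A \emph{frame} is a set $B\subset\RR^d$ of pairwise orthogonal vectors whose squared lengths are positive integers and whose sum is $\one$. Every frame satisfies
\begin{equation}\label{eq:frame}
\langle u,\one\rangle=\|u\|^2 \quad (u\in B),\qquad \sum_{u\in B}\|u\|^2=d.
\end{equation}
To a list of frames $B_1,\dots,B_m$, with repetitions allowed, we attach a graph $U$. Its vertices are the pairs $(s,u)$ with $u\in B_s$, and $(s,u)$ is adjacent to $(s',v)$ when $u\perp v$. The frames partition $U$ into $m$ cliques. We call the list \emph{rigid} if every orthogonal labeling of $U$ in which the $m$ sums $\sum_{u\in B_s}x_{s,u}$ all equal one vector $h$ satisfies
\begin{equation}\label{eq:rigid}
\langle x_{s,u},x_{s',v}\rangle=\frac{\|h\|^2}{d}\,\langle u,v\rangle
\qquad\text{for all vertices } (s,u),\ (s',v).
\end{equation}
Let $Z=\{0,1\}^d\setminus\{0\}$, and let $\Gamma Z=\{gz: g\in\Gamma,\ z\in Z\}$.

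\begin{lemma}\label{lem:rigid}
For any $u_1,\dots,u_k\in\Gamma Z$, there is a rigid list of frames $B_1,\dots,B_m$ with $m\geq k$ and $u_i\in B_i$ for $i\in[k]$.
\end{lemma}
\begin{proof}
Write $u_i=g_i\one_{S_i}$, and write each $g_i$ as a product of elements of $\Sigma$. Let $\Gamma_0$ be the finite set consisting of the identity, the elements of $\Sigma$, and all initial segments of these products, including the $g_i$ themselves. For $g\in\Gamma_0$ and nonempty $S\subseteq[d]$, the set
\[
B(g,S)=\{g\one_S\}\cup\{ge_j : j\notin S\}
\]
is a frame. Our list starts with $B_i=B(g_i,S_i)$ for $i\in[k]$ and continues with all the frames $B(g,S)$. Take an orthogonal labeling in which every frame has sum $h$.

We first show that $x_{s,u}$ depends only on $u$. If $u\in B_s\cap B_{s'}$, then $x_{s,u}$ is orthogonal to $x_{s',v}$ for all $v\in B_{s'}\setminus\{u\}$, and to $x_{s,v}$ for all $v\in B_s\setminus\{u\}$. Hence
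\[
\langle x_{s,u},x_{s',u}\rangle=\langle x_{s,u},h\rangle=\|x_{s,u}\|^2.
\]
By symmetry the left side also equals $\|x_{s',u}\|^2$, so $x_{s,u}=x_{s',u}$. Denote this vector by $\phi(u)$.

Next, we show that $\phi$ is linear. For $g\in\Gamma_0$, let $T_g$ be the linear map with $T_g(ge_j)=\phi(ge_j)$ for all $j$. Comparing the sums over $B(g,S)$ and $B(g,\{1\})=\{ge_1,\dots,ge_d\}$ gives $\phi(g\one_S)=\sum_{j\in S}\phi(ge_j)$. Thus $\phi=T_g$ on $gZ$. If $\rho\in\Sigma$ and both $g$ and $g\rho$ lie in $\Gamma_0$, it follows that $T_g$ and $T_{g\rho}$ agree on $g(Z\cap\rho Z)$.

The set $Z\cap\rho Z$ spans $\RR^d$. This is clear when $\rho$ is a transposition. The reflection in $e_a+e_b-e_c-e_l$ fixes
\[
e_a+e_c,\quad e_b+e_c,\quad e_a+e_l,\quad e_j\ \ (j\notin\{a,b,c,l\}),
\]
and maps $e_c+e_l$ to $e_a+e_b$. These fixed vectors and $e_a+e_b$ form a basis. Therefore $T_g=T_{g\rho}$. By the choice of $\Gamma_0$, all the $T_g$ are one map $T$, and $\phi(u)=Tu$ for every vector $u$ of every frame.

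Finally, for $g\in\Gamma_0$ the vectors $Tge_1,\dots,Tge_d$ label a clique, so they are pairwise orthogonal. Hence each $ge_j$ is an eigenvector of $T^TT$. Taking $g=I$ shows that $T^TT$ is diagonal. Taking for $g$ the reflection above shows that $\frac12(e_a-e_b+e_c+e_l)$ is an eigenvector, so any four diagonal entries coincide. Thus $T^TT$ is a scalar matrix, and $T\one=h$ identifies the scalar as $\|h\|^2/d$.
\end{proof}

We have no control over the capacity of $U$ itself, so the second task is to place $U$ inside a graph with $\Theta=\vartheta$. Following Ac\'in et al.\ \cite[Lemma~1 and Theorem~2]{ADRSW2017}, we pair $U$ with a blow-up of its complement. We then substitute both graphs into a pentagon, which ensures that no optimal solution vanishes on $U$.

\begin{lemma}\label{lem:forced}
The Gram matrix of any $u_1,\dots,u_k\in\Gamma Z$ is forced.
\end{lemma}
\begin{proof}
Take the list $B_1,\dots,B_m$ from Lemma~\ref{lem:rigid} and its graph $U$. Let $U'$ have the vertices $(s,u,j)$ with $u\in B_s$ and $1\leq j\leq\|u\|^2$. Join $(s,u,j)$ to $(s',v,j')$ when $(s,u)\neq(s',v)$ and $u\not\perp v$. We claim that
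\begin{equation}\label{eq:pair}
\alpha(U\boxtimes U')\geq md,\qquad \vartheta(U')\leq d.
\end{equation}

By \eqref{eq:frame}, there are $md$ pairs of the form $((s,u),(s,u,j))$. Two of them are separated in $U'$ if they have the same first coordinate or their vectors are orthogonal. Otherwise they are separated in $U$. This proves the first inequality.

For the second, assign the vector $\sqrt d\,u/\|u\|^2$ to $(s,u,j)$. By \eqref{eq:frame}, each of these vectors has inner product $1$ with the unit vector $\one/\sqrt d$, so their Gram matrix $Y_0$ satisfies $Y_0\succeq J$. The diagonal block of $Y_0$ that belongs to $(s,u)$ has size $r=\|u\|^2$ and equals $(d/r)J$. Adding $d(I-J/r)\succeq0$ to each such block produces a matrix $Y\succeq J$ that fits $U'$ with value $d$. This proves \eqref{eq:pair}.

Put $t=md$ and define five graphs indexed by $\mathbb Z_5$:
\begin{itemize}
\item $G_1$ and $G_4$ each consist of $d$ disjoint copies of $U$;
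\item $G_2$ and $G_3$ each consist of $m$ disjoint copies of $U'$;
\item $G_0$ is a disjoint union of $t$ nonempty cliques.
\end{itemize}
By \eqref{eq:pair} and the remark after \eqref{eq:labeling}, for every $i\in\mathbb Z_5$,
\[
\vartheta(G_i)\leq t,\qquad \alpha(G_i\boxtimes G_{2i})\geq t^2.
\]
Form $G$ from the disjoint union of these five graphs by joining every vertex of $G_i$ to every vertex of $G_{i+1}$, for each $i$. By varying the cliques in $G_0$, we can give $G$ any sufficiently large number $n$ of vertices. Number the vertices so that the first $k$ are $(1,u_1),\dots,(k,u_k)$ in one copy of $U$ inside $G_1$.

If $i\neq i'$, then $i-i'$ or $2i-2i'$ equals $\pm2$ in $\mathbb Z_5$. So there are no edges of $G^2$ between the five subgraphs $G_i\boxtimes G_{2i}$, and $\alpha(G^2)\geq5t^2$.

Now let $X\in\mathcal X(G)$ be the Gram matrix of a labeling $(x_v)$. Let $\sigma_i$ and $\tau_i$ be the sums of $x_v$ and of $\|x_v\|^2$ over $G_i$. The vectors $\sigma_i$ form an orthogonal labeling of $C_5$, so \eqref{eq:labeling} gives
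\begin{equation}\label{eq:pentagon}
\langle J,X\rangle=\Bigl\|\sum_i\sigma_i\Bigr\|^2
\leq\sqrt5\sum_i\|\sigma_i\|^2\leq\sqrt5\,t\sum_i\tau_i=\sqrt5\,t.
\end{equation}
Consequently $\sqrt{\alpha(G^2)}=\Theta(G)=\vartheta(G)=\sqrt5\,t$.

Suppose that $X$ is optimal. Then equality holds throughout \eqref{eq:pentagon}, and in particular $\|\sigma_1\|^2=t\tau_1$. Also $\sigma_1\neq0$, since otherwise
\[
\langle J,X\rangle\leq2\|\sigma_2+\sigma_3\|^2+2\|\sigma_4+\sigma_0\|^2=2\sum_i\|\sigma_i\|^2\leq2t.
\]
Let $h_1,\dots,h_t$ be the sums of the labels over the $t$ copies of frames in $G_1$. Since these copies are cliques, the equality $\|\sigma_1\|^2=t\tau_1$ reads $\|\sum_lh_l\|^2=t\sum_l\|h_l\|^2$. Hence every $h_l$ equals $h=\sigma_1/t\neq0$. By \eqref{eq:rigid}, we get $X_{ij}=(\|h\|^2/d)\langle u_i,u_j\rangle$ for all $i,j\in[k]$.
\end{proof}

Letting the dimension $d$ grow, we can approach every positive semidefinite matrix.

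\begin{theorem}\label{thm:universal}
For every $k$, the forced matrices are dense in $\mathcal P_k$.
\end{theorem}
\begin{proof}
Positive multiples of forced matrices are forced, and the matrices with positive rational diagonal are dense in $\mathcal P_k$. It is therefore enough to approximate a matrix $M\in\mathcal P_k$ whose diagonal entries $r_1,\dots,r_k$ are positive integers.

For $d>\max(4,k,r_1,\dots,r_k)$, choose $y_1,\dots,y_k\in\one^\perp\subset\RR^d$ with Gram matrix $M$, and put
\[
b_i=\frac{r_i}{d}\,\one+\sqrt{1-\frac{r_i}{d}}\;y_i.
\]
Then $\|b_i\|^2=\langle b_i,\one\rangle=r_i$, so $b_i$ is the image of $\one_{[r_i]}$ under an orthogonal matrix that fixes $\one$. By Lemma~\ref{lem:dense}, $b_i$ lies in the closure of $\Gamma Z$. By Lemma~\ref{lem:forced}, the Gram matrix of $b_1,\dots,b_k$ is then a limit of forced matrices. As $d\to\infty$, this Gram matrix tends to $M$.
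\end{proof}

\section{Optimality of the Semidefinite Cone}\label{sec:optimal}

We can now replace the product property by the very conclusion that it was designed to guarantee.

\begin{theorem}\label{thm:main}
Let $\mathcal A_n\subseteq\mathcal S_n$ be cones such that:
\begin{enumerate}
\item $\mathcal A_n+\mathcal P_n\subseteq\mathcal A_n$ for all $n$, as is the case when $\mathcal A_n$ is convex and contains $\mathcal P_n$.
\item The cones are closed under padding.
\item $f(G)\geq\Theta(G)$ for every graph $G$, or merely $f(G)\geq\sqrt{\alpha(G^2)}$ for every graph $G$.
\end{enumerate}
Then $\mathcal A_n\subseteq\mathcal P_n$ for all $n$.

More precisely, let $A\in\mathcal S_k\setminus\mathcal P_k$. For every sufficiently large $n$, there is a graph $G$ on $[n]$ such that
\[
f(G)<\sqrt{\alpha(G^2)}=\Theta(G)=\vartheta(G)
\]
for every cone $\mathcal A_n$ that contains $A\oplus0$ and satisfies $\mathcal A_n+\mathcal P_n\subseteq\mathcal A_n$.
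\end{theorem}
\begin{proof}
It suffices to prove the last statement. The linear function $\langle A,\cdot\rangle$ is negative somewhere on $\mathcal P_k$, so Theorem~\ref{thm:universal} provides a forced matrix $M$ with $\langle A,M\rangle<0$. For large $n$, let $G$ be a graph on $[n]$ that forces $M$, and put $\tilde A=A\oplus0$. Every optimal solution $X$ for $G$ satisfies $\langle\tilde A,X\rangle<0$.

The compact set $\{X\in\mathcal X(G):\langle\tilde A,X\rangle\geq0\}$ therefore contains no optimal solution. So, for a sufficiently small $\varepsilon>0$, the inequality
\[
\langle J+\varepsilon\tilde A,X\rangle<\vartheta(G)
\]
holds on this set. It also holds on the rest of $\mathcal X(G)$, where $\langle\tilde A,X\rangle<0$. Hence the maximum $\lambda$ of the left side over $\mathcal X(G)$ is less than $\vartheta(G)$.

By \eqref{eq:dual}, some $Y\succeq J+\varepsilon\tilde A$ fits $G$ with value $\lambda$. Then $Y-J\in\varepsilon\tilde A+\mathcal P_n\subseteq\mathcal A_n$, and so $f(G)\leq\lambda<\vartheta(G)$.
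\end{proof}

For example, positive semidefiniteness already implies $X_{12}\geq-\frac12(X_{11}+X_{22})$. The proof shows that if $\frac12$ is replaced by any smaller constant, for this one pair of vertices only, the resulting program no longer bounds the capacity. For convex cones, the theorem also closes the gap between the sufficient condition of \cite{BT2019} and the validity of the bound.

\begin{corollary}
For convex cones $\mathcal P_n\subseteq\mathcal A_n\subseteq\mathcal C_n$ that are closed under padding, the following are equivalent: $f\geq\Theta$; the cones have the product property; $\mathcal A_n=\mathcal P_n$ for all $n$.
\end{corollary}
\begin{proof}
The cones $\mathcal P_n$ have the product property, the product property implies $f\geq\Theta$, and $f\geq\Theta$ implies $\mathcal A_n=\mathcal P_n$ by Theorem~\ref{thm:main}.
\end{proof}

Conditions 1 and 2 do not appear in Theorem~\ref{thm:BT}, but under its hypotheses they can be arranged for free. Thus Theorem~\ref{thm:main} contains Theorem~\ref{thm:BT}. To see this, let $\mathcal A_n$ be as in Theorem~\ref{thm:BT}. Let $\mathcal B_n$ be the closed convex cone generated by all matrices $L^TQL$, where $k$ is arbitrary, $Q\in\mathcal A_k$, and $L$ is a nonnegative $k\times n$ matrix. Then $\mathcal A_n\subseteq\mathcal B_n\subseteq\mathcal C_n$, and the cones $\mathcal B_n$ are closed under padding. If the two rows of $L$ are the positive and negative parts of a vector $v$, then $L^T\Lambda L=vv^T$, so $\mathcal P_n\subseteq\mathcal B_n$.

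For $Q\in\mathcal A_k$ and $R\in\mathcal A_l$, the matrix $Q\otimes R=\lim_{s\to\infty}s^{-2}\bigl((sQ)\odot(sR)\bigr)$ lies in the closure of $\mathcal A_{kl}$. From
\[
(L^TQL)\otimes(N^TRN)=(L\otimes N)^T(Q\otimes R)(L\otimes N),
\]
bilinearity and continuity, it follows that the cones $\mathcal B_n$ are closed under Kronecker products. As they contain $J$, they have the product property, and hence satisfy condition 3. Theorem~\ref{thm:main} now gives $\mathcal A_n\subseteq\mathcal B_n\subseteq\mathcal P_n$.

Neither condition 1 nor condition 2 can be omitted. Each of the following families of copositive matrices satisfies $f\geq\Theta$ and is not contained in the semidefinite cones.
\begin{itemize}
\item The cones $\mathcal P_n\cup\mathcal N_n$ are closed under padding and contain $\mathcal P_n$. They give $f=\vartheta$, because $Y-J\in\mathcal N_n$ is possible only when $G$ is complete and $\lambda\geq1$.
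\item The cones $\{Q: Q_{ii}\geq\sum_{j\neq i}\max(-Q_{ij},0) \text{ for all } i\}$ are convex, are closed under padding, and contain $\Lambda$. Here $f(G)$ is at least one more than the maximum degree of $\bar G$, so $f(G)\geq\chi(\bar G)\geq\Theta(G)$, where $\chi$ is the chromatic number.
\item The cones $\mathcal A_2=\mathcal C_2$ and $\mathcal A_n=\mathcal P_n$ for $n\neq2$ satisfy condition 1. They give $f=\vartheta$, because $\alpha=\vartheta$ on graphs with two vertices.
\end{itemize}

\section{A Uniform Polynomial Gap Below the Shannon Capacity}\label{sec:gap}

In Theorem~\ref{thm:main}, the graph depends on the added matrix and the violation may be tiny. One could still hope that a slight enlargement of the cone gives a bound that is valid up to a small factor. We now rule this out for convex cones that are closed under pullbacks. Here the assumption $\mathcal P_n\subseteq\mathcal A_n$ can be weakened to the normalization $\Lambda\in\mathcal A_2$ of Theorem~\ref{thm:BT}.

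The pullbacks of $\Lambda$ are the matrices $ww^T$ with $w\in\{0,\pm1\}^n$, so such cones contain all of these. The next lemma converts an arbitrary additional matrix into a standard one. As in \cite{BT2019}, it starts by splitting a negative direction into its positive and negative parts. We write $|w|$ for the entrywise absolute value of $w$.

\begin{lemma}\label{lem:standard}
Let the cones $\mathcal A_n$ be convex and closed under pullbacks, with $\Lambda\in\mathcal A_2$. If $\mathcal A_k\not\subseteq\mathcal P_k$ for some $k$, then there is a constant $K\geq1$ such that
\[
K\bigl(|w||w|^T+\Diag|w|\bigr)-ww^T\in\mathcal A_n
\qquad\text{for all } n \text{ and all } w\in\{0,\pm1\}^n.
\]
\end{lemma}
\begin{proof}
Choose $A\in\mathcal A_k$ and $v$ with $\beta:=-v^TAv>0$ and $\sum_j|v_j|=1$. Let $p=\max(v,0)$, $q=\max(-v,0)$ and $\gamma=(p+q)^TA(p+q)$.

Given $w$, draw the values $\pi(i)$ independently. For $j\in[k]$, let $\pi(i)=j$ with probability $p_j$ if $w_i=1$, and with probability $q_j$ if $w_i=-1$. In all remaining cases let $\pi(i)=0$. Draw $\pi'$ in the same way from $-w$. By convexity,
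\[
Q=2\,\mathbb E\bigl[A^\pi+A^{\pi'}\bigr]\in\mathcal A_n.
\]
The rows of $Q$ outside the support of $w$ vanish. For distinct $i,i'$ in the support,
\[
Q_{ii'}=\begin{cases}
2(p^TAp+q^TAq)=\gamma-\beta & \text{if } w_i=w_{i'},\\
4p^TAq=\gamma+\beta & \text{if } w_i\neq w_{i'},
\end{cases}
\]
while $Q_{ii}=2\sum_j|v_j|A_{jj}$. Therefore
\[
Q=\gamma|w||w|^T+\delta\Diag|w|-\beta ww^T,
\]
where $\delta$ depends only on $A$ and $v$. The matrices $|w||w|^T$ and $\Diag|w|$ belong to $\mathcal A_n$. Adding nonnegative multiples of them to $Q/\beta$ proves the lemma with $K=\max(1,\gamma/\beta,\delta/\beta)$.
\end{proof}

The constant $K$ may be huge. Our plan is to apply the lemma once to a large tensor power, so that the loss is a single factor $K$ while the gain is exponential.

Let $V$ be the group of the $32$ vectors of even weight in $\mathbb F_2^6$, and let $H$ join the vectors at Hamming distance $2$. After deleting the last coordinate, this is the graph in Sason's example \cite{Sason2025}. Let $H_m$ be the graph on $V^m$ in which two words are adjacent if they are adjacent in $H$ in at least one coordinate.

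\begin{lemma}\label{lem:cube}
We have $\vartheta(H_m)\leq(16/3)^m$ and $\vartheta(\bar H_m)\leq6^m$. For cones satisfying all the hypotheses of Lemma~\ref{lem:standard}, problem \eqref{eq:conic} has a feasible solution of value $K(4^m+(5/2)^m)$ for $H_m$, and one of value $6^m$ for $\bar H_m$.
\end{lemma}
\begin{proof}
Let $R$ be the adjacency matrix of $H$, and let $P$ be the permutation matrix of $x\mapsto\bar x=x+\one$. Then $RP$ and $P$ are the indicator matrices of the distances $4$ and $6$. The characters of $V$ are the functions $x\mapsto(-1)^{\sum_{i\in S}x_i}$, where we may take $j=|S|\leq3$. They form an orthogonal basis of common eigenvectors of $J$, $R$ and $P$. The eigenvalue of $R$ is $\binom j2+\binom{6-j}2-j(6-j)$, and that of $P$ is $(-1)^j$. This gives the following table, which also defines $E$, $Y_1$ and $Y_2$:
\[
\begin{array}{l|cccc}
 & j=0 & j=1 & j=2 & j=3\\ \hline
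J & 32&0&0&0\\
R & 15&5&-1&-3\\
P & 1&-1&1&-1\\
E=2I+R-P-\tfrac12J & 0&8&0&0\\
Y_1=\tfrac{16}{9}(3I+R) & 32&128/9&32/9&0\\
Y_2=6I+2RP-4P & 32&0&0&16
\end{array}
\]
Thus $E\succeq0$ and $Y_1,Y_2\succeq J$. We will use repeatedly that $A\succeq B\succeq0$ implies $A^{\otimes m}\succeq B^{\otimes m}$.

The matrix $Y_1^{\otimes m}$ fits $H_m$ with value $(16/3)^m$. Since $Y_2$ vanishes on the edges of $H$, the matrix $Y_2^{\otimes m}$ fits $\bar H_m$ with value $6^m$. This proves the two bounds on $\vartheta$.

A positive semidefinite matrix that is diagonalized by the characters of $V^m$ is a nonnegative combination of matrices $ww^T$ with $w$ a $\pm1$ vector. It therefore belongs to $\mathcal A_N$, where $N=32^m$. In particular $Y_2^{\otimes m}-J^{\otimes m}\in\mathcal A_N$, which gives the solution for $\bar H_m$.

For $H_m$, define
\begin{align*}
W&=\tfrac12\one\one^T+\sum_xe_xe_x^T+\sum_{\{x,\bar x\}}(e_x-e_{\bar x})(e_x-e_{\bar x})^T=\tfrac12J+2I-P,\\
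W_+&=\tfrac12\one\one^T+\sum_xe_xe_x^T+\sum_{\{x,\bar x\}}(e_x+e_{\bar x})(e_x+e_{\bar x})^T=\tfrac12J+2I+P.
\end{align*}
These positive semidefinite matrices satisfy
\begin{equation}\label{eq:identities}
W+R=J+E\succeq J,\qquad 4I+R=W_++E\succeq W_+.
\end{equation}
Expanding the tensor powers, we get $W^{\otimes m}=\sum_lc_lw_lw_l^T$ and $W_+^{\otimes m}=\sum_lc_l|w_l||w_l|^T$ with the same coefficients $c_l>0$ and the same vectors $w_l\in\{0,\pm1\}^N$. Moreover, $\sum_lc_l\Diag|w_l|$ is the diagonal part of $W_+^{\otimes m}$, which is $(5/2)^mI$. Lemma~\ref{lem:standard} thus gives
\[
Q_1=KW_+^{\otimes m}+K(5/2)^mI-W^{\otimes m}\in\mathcal A_N.
\]
By \eqref{eq:identities}, the matrix
\[
Q_2=K\bigl((4I+R)^{\otimes m}-W_+^{\otimes m}\bigr)+\bigl((W+R)^{\otimes m}-J^{\otimes m}\bigr)
\]
is positive semidefinite. It is diagonalized by the characters, so $Q_2\in\mathcal A_N$ as well. Put
\[
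Y=J^{\otimes m}+Q_1+Q_2=K(5/2)^mI+K(4I+R)^{\otimes m}+(W+R)^{\otimes m}-W^{\otimes m}.
\]
If two words $x,y$ are equal or separated in $H_m$, then $R_{x_iy_i}=0$ for every $i$. The last two terms then cancel at the entry $(x,y)$, and what remains is the corresponding entry of $K((5/2)^m+4^m)I$. Hence $Y$ is feasible for $H_m$ with the required value.
\end{proof}

It remains to combine $H_m$ and its complement into a graph of known capacity. In the \emph{lexicographic product} $G[G']$, the vertices $(i,j)$ and $(i',j')$ are adjacent if $ii'\in E(G)$, or if $i=i'$ and $jj'\in E(G')$. Let $F_m$ consist of disjoint copies of $H_m[\bar H_m]$ and $\bar H_m[H_m]$, with all edges between the two copies. The lexicographic estimate in the next proof is the analogue for \eqref{eq:conic} of one in \cite{Roberson2016}.

\begin{theorem}\label{thm:gap}
The graph $F_m$ has $n=2\cdot1024^m$ vertices, and
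\[
\sqrt{\alpha(F_m^2)}=\Theta(F_m)=\vartheta(F_m)=32^m=\sqrt{n/2}.
\]
Consider any sequence of convex cones that is closed under pullbacks and has $\Lambda\in\mathcal A_2$. Then either $\mathcal A_k\subseteq\mathcal P_k$ for all $k$, or there is a constant $C$, depending only on the cones, such that
\[
f(F_m)\leq C\cdot24^m\leq Cn^{0.459}\qquad\text{for all } m\geq1.
\]
\end{theorem}
\begin{proof}
Let $Y$ and $Y'$ be feasible in \eqref{eq:conic} for graphs $G$ and $G'$, with positive values $\lambda$ and $\lambda'$. The matrix
\[
Y''=(Y-\lambda I)\otimes J+\lambda I\otimes Y'
\]
fits $G[G']$ with value $\lambda\lambda'$. It is feasible, because
\[
Y''-J=(Y-J)\otimes J+\lambda I\otimes(Y'-J)
\]
is a positive combination of pullbacks of $Y-J$ and $Y'-J$. In the same way, there is a feasible $Y'''$ of value $\lambda\lambda'$ for $G'[G]$. Now join $G[G']$ and $G'[G]$ by all possible edges. The entries between the two parts are then unrestricted, so $J+\bigl((Y''-J)\oplus(Y'''-J)\bigr)$ is feasible for the resulting graph, again with value $\lambda\lambda'$.

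We apply this with $G=H_m$ and $G'=\bar H_m$, using Lemma~\ref{lem:cube}. For the semidefinite cones we obtain $\vartheta(F_m)\leq(16/3)^m6^m=32^m$. For cones with $\mathcal A_k\not\subseteq\mathcal P_k$ for some $k$, we obtain
\[
f(F_m)\leq K\bigl(4^m+(5/2)^m\bigr)6^m\leq2K\cdot24^m,
\]
and $24^m\leq n^{0.459}$ because $\log_{1024}24<0.459$.

Finally, $H_m[\bar H_m]$ and $\bar H_m[H_m]$ are complementary graphs on $32^{2m}$ vertices. Pairing each vertex of the first with the same vertex of the second gives an independent set in $F_m^2$. Thus $\alpha(F_m^2)\geq32^{2m}$, which completes the proof.
\end{proof}

For the cones in Theorem~\ref{thm:gap} there is no middle ground: either $f\geq\vartheta$ on every graph, or not even $n^{0.04}f(G)$ is an upper bound for the capacity. For the Schrijver function alone, a polynomial gap can already be derived from lexicographic powers of Sason's graph, since under this product $\vartheta'$ is multiplicative \cite{Roberson2016} and $\Theta$ is supermultiplicative \cite{Sason2026}. The content of Theorem~\ref{thm:gap} is that neither the graphs nor the exponent depend on the enlargement, however slight it is.

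Padding and permutations would not be enough for such a gap. The convex cones
\[
\{Q\in\mathcal C_n : Q+\Diag(Q_{11},\dots,Q_{nn})\succeq0\}
\]
are closed under both operations, and they contain $\mathcal P_n$ as well as $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. By Theorem~\ref{thm:main}, they do not give an upper bound for the capacity. Yet every feasible $Y$ satisfies $Y+(\lambda-1)I\succeq J$, so $f\geq\vartheta/2$.

Like Theorem~\ref{thm:BT}, our results concern cones that depend only on the number of vertices, and they do not exclude constraints tailored to the graph. We have no reason to think that the exponent $0.459$ is optimal, and we leave open the size of the largest gap that is common to all proper enlargements.

\end{document}
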